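# RIEMANN TYPE OPTIMALITY CONDITIONS AND THE COMPLEXITY OF NONSMOOTH UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

A bounded Borel function is given on a ball of a $d$-dimensional Banach space. Its second Riemann type difference with a fixed midpoint $\gamma$, taken at an unknown minimizer well inside the ball, is nonnegative. We estimate the worst-case number of function values which a randomized method needs to minimize it. For fixed $\gamma$ and fixed accuracy this number is at most $\gamma^{-d}e^{o(d)}$. In every norm the base $1/\gamma$ is exact as the accuracy tends to zero. For accuracy $d^{-5}$, minimization in polynomial time is possible if $1-\gamma\le c/(d\log d)$ and impossible if $(1-\gamma)d/\log d\to\infty$.

*Keywords:* second order optimality conditions, Riemann type derivatives, nonsmooth optimization, oracle complexity, star-convex functions.

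*AMS subject classification:* 90C56, 90C60, 49J52.

## 1 Introduction

In smooth optimization a second order sufficient condition serves two purposes. It certifies a minimizer, and it guarantees that the minimizer can be found quickly from nearby points. I. Ginchev and A. Guerraggio [6] achieve the first purpose for arbitrary functions. Their conditions concern the sign of

$$\Gamma_\gamma(x)=\frac{f(x)}{1-\gamma}-\frac{f(x_0+\gamma(x-x_0))}{\gamma(1-\gamma)}+\frac{f(x_0)}{\gamma},$$

which for $\gamma=1/2$ is twice the second difference of Riemann. They observe that a fixed midpoint $\gamma$ misses some minimizers, and therefore let it vary with $x$. We take up the second purpose and show what the fixed midpoint gives in return: it determines the cost of minimization.

Section 2 defines the number $N$ of values needed to minimize, with accuracy $\varepsilon$, a bounded Borel function for which $\Gamma_\gamma\ge0$ on a ball. Section 3 proves $N\le\gamma^{-d}e^{o(d)}$ for fixed $\gamma$ and $\varepsilon$. Thus the Riemann condition gives the base $2$ however small $\varepsilon$ is, whereas blind search gives a base of order $1/\varepsilon$. Section 4 derives linear convergence under two-sided quadratic growth and compares fixed and free midpoints. Section 5 proves, for all values of the parameters,

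$$\log N\le C\,(1+d\log(1/\gamma))\log^6(10d/\varepsilon).$$

These two bounds count function values only. Section 6 gives a method with polynomial running time when $1-\gamma$ is smaller than $1/d$ by a logarithmic factor. Section 7 proves a lower bound for small $\varepsilon$. It shows that the base in the first bound is exact, and that the exponent in the second bound and the threshold $1/d$ are exact up to logarithmic factors.

The conditions of [6] were followed by higher order conditions for arbitrary functions, see I. Ginchev [5] and V. I. Ivanov [8]. These works test a given point. Counting evaluations follows A. Nemirovski and D. Yudin [11]. A function with $\Gamma_\gamma\ge0$ at a minimizer for *all* $\gamma$ is star-convex in the sense of Yu. Nesterov and B. Polyak [12]. Methods for smooth functions of this and related types are given in [4, 7, 12].

The closest result is due to J. Lee and P. Valiant [10], who minimize measurable star-convex functions in polynomial time. Their argument uses the descent of $f$ along every segment leading to $x_0$. A single midpoint gives no such descent, and permits infinitely many local minima.

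Several tools are borrowed. Sampling by repeated contraction towards random points comes from S. Bubeck, R. Eldan and Y. T. Lee [2]. The application of Ramsey's theorem to sliding windows of independent variables follows N. Alon and O. Feldheim [1]. Smoothing the logarithm of the objective over many scales within an ellipsoid method is the idea of [10]. Gaussian second order updates appear in T. Lattimore and A. György [9].

## 2 Riemann type conditions and the number of evaluations

Let $X$ be a real Banach space of dimension $d$ with closed unit ball $B$, and let $\gamma,\varepsilon\in(0,1)$. Put

$$\eta=1-\gamma,\quad \delta=\log\frac1\gamma,\quad L=\log\frac{10d}{\varepsilon},\quad K=\Big\lceil\frac1\delta\log\frac2\varepsilon\Big\rceil,\quad T_yx=\gamma x+\eta y .$$

The letters $c,C$ denote positive absolute constants.

The class $\mathcal F_\gamma$ consists of the Borel functions $f:4B\to[0,1]$ having a global minimizer $x_0\in B$ for which $\Gamma_\gamma\ge0$ on $4B$, that is

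$$f(T_{x_0}x)-f(x_0)\le\gamma\,(f(x)-f(x_0)),\qquad x\in4B. \tag{1}$$

Iteration gives $\mathcal F_\gamma\subset\mathcal F_{\gamma^k}$.

Suppose that the lower derivatives of [6] satisfy, for all $u\ne0$,

$$f'_-(x_0,u)=\liminf_{s\to+0,\,v\to u}\frac{f(x_0+sv)-f(x_0)}{s}\ge0,$$

$$f''_-(x_0,u)=\liminf_{s\to+0,\,v\to u}\frac{f(x_0+2sv)-2f(x_0+sv)+f(x_0)}{s^2}>0 .$$

Then $x_0$ is a strict local minimizer [6, Theorem 1], and $\Gamma_{1/2}\ge0$ near $x_0$ by compactness of the unit sphere. If $f$ is Borel and bounded near $x_0$, its restriction to a small ball therefore belongs to $\mathcal F_{1/2}$ after rescaling.

A *method* chooses points of $4B$ adaptively, possibly at random, receives the exact values of $f$, and returns a point $x\in4B$. Let $N=N(X,\gamma,\varepsilon)$ be the least number of evaluations with which some method achieves $f(x)\le f(x_0)+\varepsilon$ with probability at least $2/3$ for every $f\in\mathcal F_\gamma$.

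For upper bounds it suffices to solve the *level problem*: given $z\in[f(x_0),1]$, find with probability at least $1/2$ a point where $f\le z+\varepsilon/2$. Indeed, success can be checked. Bisect $[0,1]$ until the interval has length at most $\varepsilon/2$. At each midpoint $z$ make $O(\log L)$ attempts, and keep the lower half exactly when one succeeds. This multiplies the cost by $O(L\log L)$.

Finally, $\mathcal E(\tau)$ denotes the law with density proportional to $e^{-d\|x\|/\tau}$. Under it $\|x\|$ has mean $\tau$ and variance $\tau^2/d$. Its log-density is Lipschitz with constant $d/\tau$, and this property survives convolution with any law.

## 3 Sufficient number of evaluations, fixed midpoint

Inequality (1) can be tested for one candidate $y$ in place of $x_0$ by direct evaluation. The next lemma tests all candidates on a common sample.

**Lemma 1** *Let $W\ge1$ and $\beta>0$. Suppose that for every nonempty finite $Q\subset B$ there are a probability $\mu$ on $Q$ with $\mu(y)\le3/|Q|$ and a random vector $Z_0$ with positive density, with the following property. Let $Y_1,\dots,Y_K$ have law $\mu$ and be independent of each other and of $Z_0$. Put $Z_k=T_{Y_k}Z_{k-1}$ and let $p_k$ be the density of $Z_k$. Then the event*

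$$E=\{\|Z_0\|\le3,\quad \gamma^{-d}p_{k-1}(Z_{k-1})\le W\,p_k(Z_k)\ \text{ for } k=1,\dots,K\}$$

*has probability at least $\beta$. Under this assumption $N/W$ is bounded by an absolute polynomial in $d,K,L,\delta,1/\beta$.*

Proof. We solve the level problem. Let $U$ be uniform in $B$ and put

$$g_k(x)=\mathsf P\{x+\gamma^kU\in4B,\ f(x+\gamma^kU)\le z+\gamma^k\}.$$

One evaluation yields a $0$–$1$ variable with mean $g_k(x)$. We have $g_0=1$ on $3B$, and $g_k(T_{x_0}x)\ge g_{k-1}(x)$ by (1). The total variation distance between $U$ and $U+v$ is at most $d\|v\|$, so $g_k$ is Lipschitz with constant $d\gamma^{-k}$.

Put $\theta=\beta/(16K)$. Take a net $Q_0\subset B$ of mesh $\theta\gamma^K/d$ with $|Q_0|\le(3d\gamma^{-K}/\theta)^d$. Its point $y^*$ nearest to $x_0$ satisfies $g_{k-1}(x)-g_k(T_{y^*}x)\le\theta$ for all $x$ and $k\le K$.

The method works in rounds, starting from $Q=Q_0$. For the chain associated with the current $Q$ and for $y\in Q$ define

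$$\Phi_k(y)=\mathsf E\big[1_E\,(g_{k-1}(Z_{k-1})-g_k(Z_k))\mid Y_k=y\big],$$

where the conditioning means that $Y_k$ is replaced by $y$. Then $\Phi_k(y^*)\le\theta$, and summation telescopes:

$$\sum_{k=1}^K\int\Phi_k\,d\mu\ge\beta-\mathsf E\,g_K(Z_K). \tag{2}$$

To estimate $\Phi_k(y)$, put $a(x)=\mathsf P(E\mid Z_{k-1}=x,\,Y_k=y)$ and define $w$ by

$$w(T_yx)=a(x)\,\frac{\gamma^{-d}p_{k-1}(x)}{p_k(T_yx)}.$$

These functions do not depend on $f$. The definition of $E$ gives $0\le w\le W$. A change of variable gives $\mathsf E\,w(Z_k)\le1$ and

$$\Phi_k(y)=\mathsf E\,(a g_{k-1})(Z_{k-1})-\mathsf E\,(w g_k)(Z_k).$$

The laws on the right do not depend on $y$. For each $k=0,\dots,K$ draw $n$ independent copies of $Z_k$, with one evaluation for each. The resulting terms lie in $[0,W]$ and have variance at most $W$. By Bernstein's inequality, with $n=\lceil CW\theta^{-2}\log(|Q_0|/\theta)\rceil$ all $\Phi_k(y)$ are estimated within $\theta$, in each of $\lceil\theta^{-1}\log|Q_0|\rceil+1$ rounds, with overall probability at least $3/4$.

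Delete $y$ if one of its estimates exceeds $2\theta$. When the estimates are accurate, $y^*$ is never deleted. If $\mathsf E g_K(Z_K)<\beta/2$, then (2) gives a $k$ with $\int\Phi_k\,d\mu>8\theta$. Since $\Phi_k\le1$, we get $\mu\{\Phi_k>4\theta\}\ge4\theta$, so at least $\theta|Q|$ points are deleted.

This cannot occur in every round. Hence $\mathsf E g_K(Z_K)\ge\beta/2$ in some round. In the first such round, with probability at least $3/4$, the sample contains a point where $f\le z+\gamma^K\le z+\varepsilon/2$. $\square$

To reach $W\approx\gamma^{-d}$, the density must not drop much at any step of the chain, whatever the set $Q$. Ramsey's theorem provides such paths with a probability independent of the dimension.

**Theorem 1** *For all $\gamma,\varepsilon\in(0,1)$ and $\alpha>0$ there is $d_0$ such that*

$$N(X,\gamma,\varepsilon)\le\gamma^{-d}e^{\alpha d}$$

*for every Banach space $X$ of dimension $d\ge d_0$.*

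Proof. We verify the assumption of Lemma 1 with $W=\gamma^{-d}e^{6\alpha d}$ and with $\beta$ independent of $d$. Since $\alpha$ is arbitrary, this suffices.

Put $\Lambda=\gamma^{-K}/\eta$ and fix $m\ge1$ with $2\Lambda\gamma^m\le\alpha$. Let $Y_{1-m},\dots,Y_K$ be uniform on $Q$ and let $G_0,\dots,G_m$ have law $\mathcal E(\eta)$, all independent. Put

$$S_k=\eta\sum_{i=0}^{m-1}\gamma^iY_{k-i},\qquad G=\sum_{i=0}^{m-1}\gamma^iG_i,\qquad G'=\sum_{i=0}^{m-1}\gamma^iG_{i+1},\qquad Z_0=S_0+G .$$

Let $r_k$ be the density of $S_k+\gamma^kG$. The function $\log r_k$ is Lipschitz with constant $\Lambda d$. The vectors $Z_k$ and $S_k+\gamma^kG$ share the independent summand $\gamma^kG_0$ and differ by at most $\gamma^m$ in norm. Hence $|\log p_k-\log r_k|\le\Lambda d\gamma^m$, and

$$|\log p_k(Z_k)-\log r_k(S_k+\gamma^kG)|\le\alpha d. \tag{3}$$

Give a pair $(s,g)\in B\times2B$ the colour

$$\Big(\Big\lfloor\frac{\log r_k(s+\gamma^kg)-\log r_k(0)}{\alpha d}\Big\rfloor\Big)_{k=0,\dots,K},$$

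and use one extra colour when $\|g\|>2$. The fractions are bounded by $3\Lambda/\alpha$ in absolute value. Thus the number of colours is bounded independently of $X$ and $Q$.

Put $t=2m+K+1$. Ramsey's theorem [13] gives $n$ such that, for every colouring of the $2m$-subsets of $\{1,\dots,n\}$ with this many colours, some $t$-subset has all its $2m$-subsets of one colour.

Take $n$ independent copies of $(Y_1,G_1)$. Given a $2m$-subset, form $g$ from its first $m$ indices as in $G$, and $s$ from its last $m$ indices as in $S_k$, preserving the order of indices. Give the subset the colour of $(s,g)$. All $t$-subsets are equally likely to be monochromatic, so each is monochromatic with probability at least $2\beta:=\binom nt^{-1}$. Consequently, with probability at least $2\beta$,

$$(S_0,G'),\ (S_0,G),\ (S_1,G),\ \dots,\ (S_K,G)\quad\text{have the same colour.} \tag{4}$$

The vector $S_0+\gamma^kG'$ has density $r_k$ and is independent of $G_0$. For fixed $G_0$ the function $r_{k-1}(\cdot+\gamma^{k-1}G_0)$ has integral one. By Markov's inequality, except with probability $Ke^{-\alpha d}$,

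$$r_{k-1}(S_0+\gamma^kG'+\gamma^{k-1}G_0)\le e^{\alpha d}\,r_k(S_0+\gamma^kG'),\qquad k=1,\dots,K. \tag{5}$$

Also $\|G_i\|\le2\eta$ for all $i$, except with probability $(m+1)/d$. For large $d$ these bounds, (4) and (5) hold together with probability at least $\beta$.

In that case $G,G'\in2B$ and $\|Z_0\|\le3$. The argument on the left of (5) is within $2\gamma^m$ of $S_0+\gamma^{k-1}G$. Using (3) and (4), then (5), then (4) and (3), we obtain

$$\begin{aligned}\log p_{k-1}(Z_{k-1})&\le\log r_{k-1}(S_0+\gamma^{k-1}G)+2\alpha d\\&\le\log r_k(S_0+\gamma^kG')+4\alpha d\\&\le\log p_k(Z_k)+6\alpha d .\end{aligned}$$

Thus $E$ occurs. $\square$

The dimension $d_0$ obtained in this way is of the size of a Ramsey number, so the theorem is purely asymptotic.

## 4 Examples

The first example extends Example 2 of [6] and shows how irregular the functions under consideration can be.

**Example 1** *Let $w(t,v)$ be any Borel function with values in $[0,1/25]$ which has period $\delta$ in $t$. For $x_0\in B$ put $f(x_0)=0$ and $f(x_0+sv)=s^2w(\log s,v)$ for $s>0$, $\|v\|=1$. Then $f\in\mathcal F_\gamma$. For suitable $w$ the sublevel sets are disconnected and strict local minimizers accumulate at $x_0$.*

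Under two-sided quadratic growth, Theorem 1 gives linear convergence to the minimizer itself.

**Corollary 1** *Let $f\in\mathcal F_\gamma$ satisfy, with known $a>0$ and $\kappa\ge1$,*

$$a\|x-x_0\|^2\le f(x)-f(x_0)\le\kappa a\|x-x_0\|^2,\qquad x\in4B. \tag{6}$$

*Then $x_0$ can be located within $2^{-n}$, with probability at least $2/3$, by $\gamma^{-d}e^{o(d)}\,n\log(2n)$ evaluations. The term $o(d)$ depends only on $\gamma$ and $\kappa$.*

Proof. Suppose that $x_0\in b+\rho B$. Initially $b=0$ and $\rho=1$, and later $\rho\le1/2$. In both cases $b+4\rho B\subset4B$. The function

$$x\longmapsto\frac12+\frac{f(b+\rho x)-f(b)}{50\kappa a\rho^2}$$

belongs to $\mathcal F_\gamma$. By (6), minimizing it with accuracy $1/(200\kappa)$ locates $x_0$ within $\rho/2$. Repeat this $n$ times, each time keeping the best of $O(\log 2n)$ runs. $\square$

The base does not depend on the condition number $\kappa$. This fails for the free midpoint of [6, Theorem 2].

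**Example 2** *For $y\in B$ let $f_y(x)=\min\{1,\kappa\|x-y\|^2/25\}$. It satisfies (6) with $x_0=y$ and $a=1/25$. Moreover $\Gamma_\gamma(x)\ge\|x-y\|^2/50$ on $4B$ whenever $\gamma\le1/(2\kappa)$. For uniform $y$, a given point has $f_y<1$ with probability at most $(5/\sqrt\kappa)^d$. Hence locating $y$ within $5/\sqrt\kappa$ requires at least $\frac23(\sqrt\kappa/5)^d-1$ evaluations.*

## 5 Sufficient number of evaluations, general case

We now allow $\gamma$ to approach $1$ with the dimension. We write $h$, $I$ and $D$ for differential entropy, mutual information and relative entropy. Two standard facts [3] are used. Relative entropy is subadditive over sums of independent vectors, and $\sum_jI(Y_j;A)\le I((Y_j)_j;A)$ for independent $Y_j$.

**Theorem 2** *For every $X$ and all $\gamma,\varepsilon\in(0,1)$,*

$$N(X,\gamma,\varepsilon)\le\exp\big(C(1+\delta d)L^6\big).$$

Proof. Replacing $\gamma$ by a power, we may assume $\delta\ge1/(2d)$. Put $r=\lceil C_1L\rceil$, with a large absolute constant $C_1$, and $M=r(r+1)$.

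If $\delta M>1/2$, uniform sampling in $4B$ suffices. Indeed, $f\le f(x_0)+\varepsilon$ on $T_{x_0}^K(4B)$. This set has relative volume $e^{-\delta dK}$, and $K\le1+2ML$.

Let $\delta M\le1/2$. Put $n=\lceil(r+1)/\delta\rceil$ and $\tau=\gamma^K/(2KM)$. Then $\log n$ and $\log(1/\tau)$ are $O(L)$, and $d(3/4)^r\le\tau$ if $C_1$ is large.

*Choice of $\mu$.* For a probability $\mu$ on $Q$, take independent $Y_j$ of law $\mu$ and $G_i$ of law $\mathcal E(\tau)$. Form the independent sums

$$A_i=G_i+\eta\sum_{1\le j\le n,\ j\equiv i\ (\mathrm{mod}\ M)}\gamma^jY_j,\qquad i=1,\dots,M.$$

The law $\mathcal E(2)$ has the largest entropy among laws with $\mathsf E\|x\|\le2$. Therefore

$$0\le\mathcal I(\mu):=\sum_i\big(h(A_i)-h(G_i)\big)\le\lambda:=Md\log(2/\tau).$$

For $j\equiv i$, let $\psi_j(y)$ be the relative entropy of the law of $A_i$ given $Y_j=y$ with respect to the law of $A_i$. Put $\Psi=\sum_j\psi_j$. Then $\int\Psi\,d\mu\le\mathcal I(\mu)$.

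Choose $\mu$ to minimize $\mathcal I(\mu)/\lambda+\sum_y\mu(y)\log(|Q|\mu(y))$. The minimum is at most $1$. The density of $A_i$ is a finite mixture of mutually comparable densities, with weights polynomial in $\mu$. Thus $\mathcal I$ is smooth on the closed simplex, and the minimizer is interior.

The entropy of $A_i$ given $Y_j=y$ does not depend on $y$. Hence the derivative of $\mathcal I$ with respect to $\mu(y)$ is $\Psi(y)$ plus a constant. It follows that $|Q|\mu(y)=e^{b-\Psi(y)/\lambda}$ for some $b$. Taking logarithms and integrating against $\mu$ gives $b\le1$. Thus

$$\mu(y)\le3/|Q|,\qquad \mu\{\Psi>\lambda r\}\le e^{1-r}. \tag{7}$$

*Comparison of shifts.* Fix $y$ with $\Psi(y)\le\lambda r$. Divide the residue classes into $r$ groups of $r+1$ classes, and consider one group.

Starting from $\rho=1$, go through its first $r$ classes. Each contains at least $1/(4\delta M)$ indices $j$ with $\rho/4\le\gamma^j\le\rho/2$. Select the one with least $\psi_j(y)$, and replace $\rho$ by $\rho-\gamma^j$. All indices considered lie in $[1,n]$, because $\rho\ge2^{-r}$ throughout. We obtain $J=(j_1,\dots,j_r)$ with

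$$\sum_{s=1}^r\gamma^{j_s}=1-\rho,\qquad 0<\rho\le(3/4)^r,\qquad \sum_{s=1}^r\psi_{j_s}(y)\le4\delta M\lambda r .$$

Let $Y',Y_1',\dots,Y_r'$ be new independent vectors of law $\mu$. Adding $\eta\gamma^jY'$ to both laws in the definition of $\psi_j$ gives

$$D(A_i+\eta\gamma^jy\,\|\,A_i+\eta\gamma^jY')\le\psi_j(y),\qquad j\equiv i.$$

For the last class of the group, $D(A_i+\eta\rho y\,\|\,A_i)\le d\rho/\tau\le1$. Let $A$ be the sum of the $A_i$ in the group and put $V_J=\eta\sum_s\gamma^{j_s}Y'_s$. Subadditivity yields

$$D(A+\eta y\,\|\,A+V_J)\le\Delta:=4\delta M\lambda r+1=O(1+\delta dL^6). \tag{8}$$

*The chain.* With independent $G_{k,i}$ of law $\mathcal E(\tau)$ take

$$Z_0=\eta\sum_{j=0}^n\gamma^jY_{-j}+\sum_{k=1}^K\sum_{i=1}^M\gamma^{-k}G_{k,i}.$$

Markov's inequality gives $\mathsf P\{\|Z_0\|>3\}\le1/4$. Fix $k\in\{1,\dots,K\}$. The vector $\gamma Z_{k-1}$ is the sum of a copy of $A_1+\dots+A_M$ and an independent remainder. Let $q_y$ and $\nu_J$ be the densities of $\gamma Z_{k-1}+\eta y$ and $\gamma Z_{k-1}+V_J$.

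Condition on $Y_k=y$, where $\Psi(y)\le\lambda r$. Then $q_y(Z_k)=\gamma^{-d}p_{k-1}(Z_{k-1})$. For each group, let $\iota$ be the logarithm of the density ratio of the two laws in (8), evaluated at $A+\eta y$. Its positive part has mean at most $\Delta+1$. The groups are independent, so except with probability $2^{-r}$ some group has $\iota\le2\Delta+2$.

Weighting by $e^{-\iota}$ changes the law of $A+\eta y$ into that of $A+V_J$. Hence

$$\mathsf E\big[e^{-\iota}q_y(Z_k)/\nu_J(Z_k)\big]=1 .$$

Except with probability $re^{-r}$, every group therefore satisfies $q_y(Z_k)\le e^{\iota+r}\nu_J(Z_k)$.

Without the conditioning, $Z_k$ has density $p_k$. Summing over all $n^r$ tuples $J$, we get $\sum_J\nu_J(Z_k)\le n^re^rp_k(Z_k)$ except with probability $e^{-r}$. Together with (7), this proves

$$\gamma^{-d}p_{k-1}(Z_{k-1})\le Wp_k(Z_k),\qquad W=n^re^{2\Delta+2+2r},$$

except with probability $2^{-r}+(r+4)e^{-r}\le1/(4K)$. Lemma 1 applies with $\beta=1/2$. $\square$

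## 6 Minimization in polynomial time

Here $X$ is given in coordinates in which the Euclidean norm satisfies $|x|\le\|x\|\le d|x|$. Such coordinates exist by John's theorem. Real arithmetic, elementary functions, sampling normal or uniform variables, and computing $\|x\|$ count as single operations.

**Theorem 3** *If $\delta\le c/(d\log(dL))$, then every $f\in\mathcal F_\gamma$ can be minimized with accuracy $\varepsilon$ and probability at least $2/3$ by $Cd^3L^{10}$ evaluations and a number of operations polynomial in $d$ and $L$.*

We use the parameters

$$\ell=\lceil C_0\log(dL)\rceil,\quad H=L+\ell,\quad R=100d\sqrt\ell,\quad \theta=\frac d{R^2},\quad \alpha=\frac{c_1}{dH^3\ell^3}.$$

First $c_1$ is chosen small. Then $C_0$ is chosen so large that each polynomial in $d,H,1/c_1$ occurring below is at most $e^{\ell/100}$. Replacing $\gamma$ by a power, we assume $c_1/(2d\ell)\le\delta\le c_1/(d\ell)$.

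Let $\xi$ be a standard normal vector with density $\varphi$. For $|u|\le R$ put

$$\Pi(\xi,u)=d-|\xi|^2+\big(1+\theta(d+1-|\xi|^2)\big)\langle\xi,u\rangle+\theta\big(\langle\xi,u\rangle^2-|u|^2\big),$$

$$\Omega_j=\Omega_j(u)=\{\xi:\ |\xi|\le j\sqrt{d\ell},\ |\langle\xi,u\rangle|\le jR\sqrt\ell\}.$$

Then $\mathsf P\{\xi\notin\Omega_{1/2}\}\le4de^{-\ell/8}$, and $|\Pi|\le Cd\ell$ on $\Omega_1$. The next lemma turns a finite difference inequality into a test by the function $\Pi$, which is quadratic in the unknown centre $u$.

**Lemma 2** *Let $|u|\le R$, and let $\psi,\sigma$ be Borel functions with $0\le\psi\le H$ on $\Omega_2$ and $0\le\sigma\le1$. If $\psi(\xi)-\psi(T_u\xi)\ge\delta(\frac34-\sigma(\xi))$ on $\Omega_1$, then*

$$\mathsf E\big[(\psi(\xi)\Pi(\xi,u)-2\sigma(\xi))\,1_{\Omega_1}\big]\le-\tfrac12 .$$

Proof. Put $\chi(\xi)=\varphi(\xi)(1+\theta\langle\xi,u\rangle)$ and $\chi_t(\xi)=e^{td}\chi(u+e^t(\xi-u))$. With $a=e^t-1$,

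$$\frac{\chi_t}{\varphi}=\exp\Big(td-a\langle\xi,\xi-u\rangle-\frac{a^2}2|\xi-u|^2\Big)\big(1+\theta\langle\xi,u\rangle+\theta a\langle\xi-u,u\rangle\big).$$

In particular $\partial_t\chi_t=\varphi\Pi$ at $t=0$.

On $\Omega_2$ we have $\theta|\langle\xi,u\rangle|\le1/50$, $|\langle\xi,\xi-u\rangle|\le Cd\ell$, $|\xi-u|^2\le Cd^2\ell$ and $\theta|\langle\xi-u,u\rangle|\le2d$. Hence $|\chi_t|\le2\varphi e^{Cd\ell|t|}$ for complex $|t|\le2/d$. Cauchy's estimate on a circle of radius $k/(2d\ell)$ gives

$$|\partial_t^k\chi_t|\le(Cd\ell)^k\varphi\quad\text{on }\Omega_2,\qquad 0\le t\le\delta,\quad1\le k\le\ell+1. \tag{9}$$

Let $b_k$ be the Bernoulli numbers, with $b_1=-1/2$, and put

$$\omega_t=\sum_{k=0}^\ell\frac{b_k\delta^k}{k!}\,\partial_t^k\chi_t .$$

The dilations form a group, so $\omega_\delta(\xi)=\gamma^{-d}\omega_0(T_u^{-1}\xi)$. By (9), both $\omega_0$ and $\omega_\delta$ lie between $0.9\varphi$ and $1.1\varphi$ on $\Omega_2$. There the Euler–Maclaurin formula gives

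$$|\omega_\delta-\omega_0-\delta\varphi\Pi|\le\delta^{\ell+1}\max_{0\le t\le\delta}|\partial_t^{\ell+1}\chi_t|\le e^{-\ell}\varphi. \tag{10}$$

Multiply the hypothesis by $\omega_0\ge0$ and integrate over $\Omega_1$:

$$\int_{\Omega_1}\psi\omega_0-\int_{T_u\Omega_1}\psi\omega_\delta\ge\delta\big(0.6-2\,\mathsf E[\sigma1_{\Omega_1}]\big).$$

The maps $T_u^{\pm1}$ move points of $\Omega_1$ by at most $4\delta R\le1/2$. Thus $\Omega_{1/2}\subset T_u\Omega_1\subset\Omega_2$, and replacing $T_u\Omega_1$ by $\Omega_1$ costs at most $8dHe^{-\ell/8}$. Now apply (10) and divide by $\delta$. The two errors together are less than $0.1$. $\square$

Proof of Theorem 3. We solve the level problem.

*Smoothing.* Put $F(x)=\max\{f(x)-z,\|x\|-1\}$ on $4B$ and $F(x)=\|x\|-1$ elsewhere. Then $F(T_{x_0}x)\le\gamma F(x)$ on $X$. On $4B$ this follows from (1). Outside $4B$ it follows because $\|T_{x_0}x\|\ge2$, and $F=\|\cdot\|-1$ wherever the norm is at least $2$.

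Let $g=\log\max\{4F/\varepsilon,1\}$, and let $s$ be the indicator of $\{F\le\varepsilon/2\}$. Any point with $s=1$ solves the level problem, and

$$g(x)-g(T_{x_0}x)\ge\delta(1-s(x)).$$

We have $0\le g(x)-\log\max\{\|x\|-1,1\}\le\log(4/\varepsilon)$. Hence $g\le H$ for $|x|\le e^\ell$, and $g$ oscillates by at most $H$ on every Euclidean ball of radius $2$.

Let $\zeta=e^{-V}U$, with independent $V$ uniform on $[0,8H]$ and $U$ uniform in the Euclidean unit ball. Put $\bar g(x)=\mathsf Eg(x+\zeta)$, $\bar s(x)=\mathsf Es(x+\zeta)$ and $\rho=e^{-8H}/(8dH)$. The laws of $\gamma\zeta$, and of $\zeta+v$ for $|v|\le\delta\rho$, are within $\delta/(8H)$ of the law of $\zeta$ in total variation. Therefore

$$\bar g(x)-\bar g(T_yx)\ge\delta\big(\tfrac34-\bar s(x)\big)\qquad\text{whenever }|y-x_0|\le\rho. \tag{11}$$

*The method.* It maintains a quadratic function $q(y)=|u|^2-R^2$, where $u=A^{-1}(y-b)$. Initially $b=0$ and $A=(4/R)I$. At each step it draws $\xi,\zeta$, computes $F$ at $x=b+A\xi+\zeta$, and stops if $s(x)=1$. Otherwise it forms

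$$\hat q(y)=q(y)+\alpha\big(g(x)\Pi(\xi,u)+\tfrac18\big),\qquad \tilde q(y)=\hat q(y)+\frac{\alpha|y|^2}{32}.$$

It gives up if $|\xi|^2>d\ell$ or $\min\tilde q\ge0$. Otherwise the new $q$ is the positive multiple of $\tilde q$ with minimum $-R^2$. A step takes $O(d^3)$ operations.

*The ellipsoid $\{q\le0\}$ shrinks.* Suppose it lies in the ball $|y|\le8R/\sqrt\alpha$, as it does initially. Then $0\le g(x)\le H$ for $|\xi|\le2\sqrt{d\ell}$.

Let $|\xi|^2\le d\ell$ and put $v=g(x)(|\xi|^2-d)$. As a function of $u$, the quadratic $\hat q$ has matrix $M=I+\alpha\theta g(x)(\xi\xi^{\mathsf T}-I)$ and constant term $-R^2-\alpha v+\alpha/8$. The squared norm of its linear coefficient is at most $4c_1\alpha$. The squared Hilbert–Schmidt norm of $M-I$ is at most $c_1\alpha\theta$. Hence

$$-\min\hat q=R^2+\alpha\big(v-\tfrac18+O(c_1)\big),\qquad\log\det M=\alpha\theta\,(v+O(c_1)).$$

Since $\theta=d/R^2$, the terms containing $v$ cancel, and the logarithm of the volume changes by at most

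$$\frac d2\log\frac{-\min\hat q}{R^2}-\frac12\log\det M\le-\frac{\alpha\theta}{20}. \tag{12}$$

Passing to $\tilde q$ only shrinks the ellipsoid. As $\hat q\ge-2R^2$, it also keeps the ellipsoid in the ball $|y|\le8R/\sqrt\alpha$. The normalizing factor is at least $1-\alpha H/(16d)$. Therefore

$$q_{\rm new}(y)\le\max\Big\{\tilde q(y)+\frac\alpha{16},\ -\frac d{2H}\Big\}\qquad\text{if }\tilde q(y)<0. \tag{13}$$

*The ellipsoid retains the minimizer.* Consider the $2d$ points $y=x_0\pm\rho e_i$, where the $e_i$ are the coordinate vectors. Call a step *regular* if $s(x)=0$ and, for each of these points, $\xi\in\Omega_1(u)$ and $\tilde q(y)<0$. After a run of regular steps the ellipsoid contains a ball of radius $\rho/\sqrt d$. By (12), an irregular step occurs among the first $n_0=O(d^3H^4\ell^4)$ steps.

Fix one of the points $y$, and suppose that all previous steps were regular. By (11) and Lemma 2, applied to $\bar g(b+A\xi)$ and $\bar s(b+A\xi)$, the variable

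$$\Theta=(g(x)\Pi(\xi,u)-2s(x))\,1_{\Omega_1}$$

has conditional mean at most $-1/2$. Also $|\Theta|\le\Theta_0:=CHd\ell$. If $s(x)=0$ and $\xi\in\Omega_1$, then $\tilde q(y)\le q(y)+\alpha(\Theta+\frac14)$, because $|y|\le2$.

Put $\tau=1/(4\alpha\Theta_0^2)$. Hoeffding's lemma gives $\mathsf E\exp(\tau\alpha(\Theta+\frac5{16}))\le1$. The choice of $\alpha$ gives $\tau d/(2H)\ge\ell$.

Let $m_n$ be the expectation of $e^{\tau q(y)}$ after $n$ steps, restricted to the event that all of them were regular. Then $m_0\le e^{-\ell}$, and (13) yields $m_{n+1}\le m_n+e^{-\ell}$. By Markov's inequality, the probability that $n$ regular steps are followed by a step with $s(x)=0$, $\xi\in\Omega_1$ and $\tilde q(y)\ge0$ is at most $m_n$.

Consequently the first irregular step has $s(x)=1$, except with probability at most

$$2dn_0\big(n_0e^{-\ell}+4de^{-\ell/8}\big)\le\tfrac12 .$$

Since $H,\ell=O(L)$, the reduction of Section 2 completes the proof. $\square$

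## 7 Necessary number of evaluations

The chain of contractions also produces difficult functions. They satisfy the strict second order conditions of [6].

**Theorem 4** *Let $a>2$ and $\varepsilon<((1-\gamma)/8)^a$. Then for every Banach space $X$ of dimension $d$,*

$$N(X,\gamma,\varepsilon)+1\ge\tfrac1{12}\,\gamma^{-(1-2/a)d}.$$

*The bound remains true for the functions in $\mathcal F_\gamma$ which satisfy $\Gamma_\gamma\ge f-f(x_0)$ and two-sided quadratic bounds as in (6), with constants depending only on $\gamma$ and the exponent $a$.*

Proof. Normalize Lebesgue measure so that $B$ has volume one. For $k\ge1$ put

$$M_kp(x)=\gamma^{-kd}\int_Bp(T_y^{-k}x)\,dy .$$

This operator preserves probability densities supported in $4B$, and $M_kp\le(1-\gamma^k)^{-d}\le\eta^{-d}$ for every such density. The Neumann series gives a Borel probability density $p$, supported in $4B$, which satisfies at every point

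$$p=\tfrac12\,4^{-d}\,1_{4B}+\sum_{k\ge1}2^{-k-1}M_kp. \tag{14}$$

On $4B$ we have $\frac124^{-d}\le p\le\eta^{-d}$. Hence the function $\phi=(8^dp)^{-a/d}$ takes its values there in $[\phi_0,1]$, where $\phi_0=(\eta/8)^a$. For $y\in B$ define

$$f_y(x)=\inf\{\gamma^{2k}\phi(T_y^{-k}x):\ k\ge0,\ T_y^{-k}x\in4B\}.$$

Then $f_y(y)=0$ and $f_y(T_yx)\le\gamma^2f_y(x)$. Thus $f_y\in\mathcal F_\gamma$ and $\Gamma_\gamma\ge f_y$. Every admissible $k$ has $\gamma^{-k}\|x-y\|\le5$. For $x\ne y$ the largest one has $\gamma^{-k-1}\|x-y\|>3$. Therefore

$$\frac{\phi_0}{25}\|x-y\|^2\le f_y(x)\le\frac1{9\gamma^2}\|x-y\|^2 .$$

Fix $x\in4B$ and let $y$ be uniform in $B$. If $f_y(x)\ne\phi(x)$, then $p(T_y^{-k}x)>\gamma^{2kd/a}p(x)$ for some $k\ge1$. By (14), the mean of $p(T_y^{-k}x)$ is at most $2^{k+1}\gamma^{kd}p(x)$.

Put $\sigma=\gamma^{(1-2/a)d}$. We may assume $\sigma\le1/4$, since otherwise the assertion is trivial. Markov's inequality gives

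$$\mathsf P\{f_y(x)\ne\phi(x)\}\le\sum_{k\ge1}2^{k+1}\sigma^k\le8\sigma .$$

Run a method with $N$ evaluations on the function $\phi$. Its query points and its output are independent of $y$. Except with probability $8\sigma(N+1)$, the function $f_y$ agrees with $\phi$ at all of them. In that case the method behaves identically on $f_y$ and returns a point where $f_y\ge\phi_0>\varepsilon$. Hence $8\sigma(N+1)\ge2/3$. $\square$

**Corollary 2** *Let $X_d$ be any Banach spaces with $\dim X_d=d$.*

*(a) For every $\gamma\in(0,1)$,*

$$\lim_{\varepsilon\to+0}\liminf_{d\to\infty}N(X_d,\gamma,\varepsilon)^{1/d}=\lim_{\varepsilon\to+0}\limsup_{d\to\infty}N(X_d,\gamma,\varepsilon)^{1/d}=\frac1\gamma .$$

*(b) For $\varepsilon=d^{-5}$, $d>8^4$ and every $\gamma\in(0,1)$,*

$$\tfrac12\,\delta d-3\le\log(N+1)\le C(1+\delta d)\log^6d .$$

*At this accuracy $N$ is polynomial in $d$ if $1-\gamma\le c/(d\log d)$, and superpolynomial if $(1-\gamma)d/\log d\to\infty$.*

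Proof. Part (a) follows from Theorems 1 and 4 on letting $a\to\infty$. In (b) the lower bound is trivial for $\delta d\le6$. Otherwise $\eta\ge1/d$, and Theorem 4 applies with $a=4$. The upper bounds follow from Theorems 2 and 3. $\square$

A factor $\log^2d$ remains between the two thresholds in (b). We also do not know whether $N\le\gamma^{-d}(dL)^C$ holds for all values of the parameters.
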